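\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\inte}{\operatorname{int}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}

\title[Linear independence of squared eigenfunctions]{In the plane, the squares of real Laplacian-Dirichlet eigenfunctions with distinct eigenvalues are always linearly independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Privat and Sigalotti proved that the squares of the Laplacian-Dirichlet eigenfunctions of a generic domain are linearly independent, and asked whether this is always the case. We prove it on every planar domain, for real eigenfunctions with pairwise distinct eigenvalues. The result is local: it holds for real solutions of planar Helmholtz equations with distinct nonzero eigenvalues, with no boundary condition. It fails if eigenvalues may repeat: the square, and an ellipsoid in each dimension $d\ge3$, have orthonormal eigenbases with dependent squares. In every dimension $d\geq 2$ we also remove the model-domain hypothesis from the abstract genericity theorem of Privat and Sigalotti.
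\end{abstract}

\maketitle

\section*{Introduction}

A genericity theorem describes most systems, but it does not say whether a given system is one of them. This matters in control and in shape optimization, where the domain is often prescribed, or confined to a small family such as the triangles or the ellipses. One then wants to know what the exceptional domains are.

A basic example is the linear independence of the squares of the Laplacian-Dirichlet eigenfunctions $\phi_k$. The function $\phi_k^2$ is the gradient of a simple eigenvalue with respect to a potential, and it measures the effect of a weak damping on the corresponding mode. Motivated by the stabilization of membranes, H\'ebrard and Henrot \cite{HH} conjectured that the squares are independent on a generic planar domain. Privat and Sigalotti \cite{PS} proved this in every dimension $d\ge 2$. They deduced it from an abstract theorem: an analytic relation among eigenvalues and values of eigenfunctions fails generically, provided that it fails on one model domain. They left open whether the squares are independent on every domain, and pointed to the Sturm-Liouville counterexamples of Mahar and Willner \cite{MW} as a reason for caution.

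The later results that we know of are again generic. The closest is due to F\"urst, Hekkelman and Leimbach \cite{FHL}. For a generic metric on a closed manifold, and within each conformal class, they prove that all products of nonconstant eigenfunctions are linearly independent and that the nonzero eigenvalues avoid any given countable family of analytic relations. Further generic properties of Euclidean domains are obtained by Boulard \cite{Bou} and by Payne and Zhao \cite{PZ}.

Our main result, Theorem~\ref{main}, removes genericity in dimension two. On any planar domain, real eigenfunctions with pairwise distinct nonzero eigenvalues have linearly independent squares. Neither the regularity of the boundary nor the boundary condition plays any role. In particular, a planar domain can be exceptional only if it has a multiple eigenvalue. Such exceptions do occur, in every dimension $d\geq 2$, for suitable orthonormal eigenbases (Proposition~\ref{counter}). The question of \cite{PS} thus has a positive answer for planar domains with simple spectrum, and a negative one if no assumption is made on the spectrum. We do not settle it for general domains with simple spectrum in dimension $d\ge3$, nor for smooth planar domains with multiple eigenvalues.

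In arbitrary dimension $d\ge2$ we strengthen the abstract theorem of \cite{PS} by showing that a model domain exists for every analytic relation that is not identically zero (Theorem~\ref{generic}). As a consequence, the eigenfunctions of a generic domain are algebraically independent over $\R$, and its eigenvalues over $\Q$. This is the counterpart for Euclidean domains of the results of \cite{FHL}.

The proof of Theorem~\ref{main} does not perturb the domain. As in the theory of Vekua \cite{Vek}, we treat $z$ and $\bar z$ as independent variables. A relation among the squares then generates an infinite sequence of quadratic identities in one complex variable. These are related in spirit to the holomorphic differentials of Calabi \cite{Cal} and to the recursions of Bryant \cite{Bry} for minimal surfaces in spheres. A rescaling argument of Wiman-Valiron and Zalcman type \cite{Hay,Zal} gives a growth estimate whose exponent is the same all along the sequence. Linear algebra over the field of convergent Laurent series confines the obstructions to analytic continuation to a finite set. We can therefore reach infinity, where the growth estimate forces the eigenfunctions to vanish.

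Section~\ref{planar} contains the planar theorem and the counterexamples. Section~\ref{gen} deals with generic domains in any dimension. In Section~\ref{appl} we return to the two problems that motivated \cite{PS}.

\section{Linear independence by analytic continuation}\label{planar}

\subsection{Notations and main result}

A domain is a nonempty connected open set, and all eigenfunctions are real-valued. For a bounded domain $\Omega$, we write $\lambda_1^\Omega\le\lambda_2^\Omega\le\cdots$ for the Laplacian-Dirichlet eigenvalues and $(\phi_k^\Omega)_{k\in\N}$ for a corresponding orthonormal basis of $L^2(\Omega)$. The open disc of $\C$ with center $w$ and radius $R$ is $D(w,R)$.

Let $\mu_1,\dots,\mu_n$ be pairwise distinct nonzero numbers. For a holomorphic map $H=(H_1,\dots,H_n)$ of one variable, set
\[
q_j[H]=\sum_{k=1}^n\mu_k^{-j}\big(H_k^{(j)}\big)^2,\qquad 0\le j<n .
\]
These expressions are not coercive. The first of our two lemmas shows that they nevertheless control the growth of $H$.

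\begin{lemma}\label{growth}
There is an integer $\nu\ge1$, depending only on $\mu_1,\dots,\mu_n$, such that every holomorphic $H:D(w_0,R)\to\C^n$ satisfies, for $w\in D(w_0,R)$,
\[
|H(w)|\le\Big(1-\frac{|w-w_0|}{R}\Big)^{-\nu}
\max\Big\{\sup_{D(w_0,R/2)}|H|,\ \max_{0\le j<n}R^j\sup_{D(w_0,R)}|q_j[H]|^{1/2}\Big\}.
\]
\end{lemma}

\begin{proof}
The statement is trivial if the maximum is zero or infinite. By scaling, it suffices to treat maps on the unit disc with $|q_j[H]|\le1$ for all $j$ and $|H|\le1$ on $D(0,1/2)$, and to prove that $(1-|w|)^\nu|H(w)|\le1$.

Suppose that for every $\nu$ some such map $H$ violates this bound. Replacing $H(w)$ by $H(\eta w)$, with $\eta<1$ close to $1$, we may assume that $H$ is holomorphic near the closed disc. Let $w_\nu$ be a maximum point of $(1-|w|)^\nu|H(w)|$. The maximum exceeds $1$, so $\delta=1-|w_\nu|$ belongs to $(0,1/2)$ and $|H(w_\nu)|>2^\nu$. Put
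\[
\varepsilon=\frac{\delta}{\nu}\,\frac{w_\nu}{|w_\nu|},\qquad
G_\nu(\zeta)=\frac{H(w_\nu+\varepsilon\zeta)}{|H(w_\nu)|},\qquad |\zeta|<\nu .
\]
Since $|w_\nu|>1/2$, we have $1-|w_\nu+\varepsilon\zeta|=\delta\,(1-\re\zeta/\nu+O(\nu^{-2}))$, locally uniformly in $\zeta$. By the choice of $w_\nu$,
\[
|G_\nu(\zeta)|\le\big(1-\re\zeta/\nu+O(\nu^{-2})\big)^{-\nu}\longrightarrow e^{\re\zeta}.
\]
A subsequence of $(G_\nu)$ therefore converges locally uniformly to an entire map $G$ with $|G(0)|=1$ and $|G(\zeta)|\le|e^\zeta|$. By Liouville's theorem, $G(\zeta)=e^\zeta\gamma$ with $\gamma\in\C^n$ and $|\gamma|=1$.

On the other hand, $|q_j[G_\nu]|\le|\varepsilon|^{2j}4^{-\nu}\to0$. Hence $\sum_k\mu_k^{-j}\gamma_k^2=0$ for $0\le j<n$. This Vandermonde system gives $\gamma=0$, a contradiction.
\end{proof}

We call a formal series in $t$ \emph{convergent} if its radius of convergence is positive, and \emph{divergent} otherwise.

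\begin{lemma}\label{finite}
Let $I\subset\{1,\dots,n\}$ and let $A_k\in\C[[t]]$, $k\in I$, be divergent. Then the set
\[
S=\Big\{w\in\C\ \Big|\ \sum_{k\in I}\gamma_ke^{\mu_kwt}A_k(t)\text{ is convergent for some }\gamma\in\C^I\setminus\{0\}\Big\}
\]
is finite.
\end{lemma}

\begin{proof}
We may assume that $m=\#I\ge1$. The convergent Laurent series form a subfield $\F$ of the field $\C((t))$ of formal Laurent series. The classes of the $A_k$ in the $\F$-vector space $\C((t))/\F$ are nonzero. The dual of this space is not a finite union of proper subspaces, because $\F$ is infinite. So there is an $\F$-linear map $L:\C((t))\to\F$, vanishing on $\F$, such that $\varphi_k=L(A_k)\ne0$ for all $k\in I$.

Let $w\in S$. Applying $L$, we see that the meromorphic germs $e^{\mu_kwt}\varphi_k(t)$ are linearly dependent over $\C$. Their Wronskian vanishes, that is,
\[
\det\big((\partial_t+\mu_kw)^j\varphi_k\big)_{0\le j<m,\ k\in I}=0\quad\text{in }\F .
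\]
The left-hand side is a polynomial in $w$ with coefficients in $\F$. The coefficient of $w^{m(m-1)/2}$ is $\prod_k\varphi_k\prod_{k<l}(\mu_l-\mu_k)$, with $k,l\in I$, and it is not zero. The polynomial has therefore finitely many roots.
\end{proof}

We can now prove the main result. The case $r=0$ is the linear independence of the squares.

\begin{theorem}\label{main}
Let $\Omega\subset\R^2$ be any domain and let $\lambda_1,\dots,\lambda_n$ be pairwise distinct nonzero real numbers. For each $k$, let $u_k\not\equiv0$ be a real solution of $-\Delta u_k=\lambda_ku_k$ in $\Omega$. Then, for every integer $r\ge0$, the functions
\[
\Delta^r(u_1^2),\ \dots,\ \Delta^r(u_n^2)
\]
are linearly independent on every measurable subset of $\Omega$ of positive measure. In particular, so are the functions $1,u_1^2,\dots,u_n^2$.
\end{theorem}

\begin{proof}
The $u_k$ are real-analytic, so a linear relation that holds on a set of positive measure holds on $\Omega$. The last assertion thus follows from the case $r=1$. Assume by contradiction that
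\begin{equation}\label{relation}
\Delta^r\sum_{k=1}^nc_ku_k^2=0\quad\text{in }\Omega
\end{equation}
is a nontrivial relation. Discarding some indices, we may suppose that every $c_k$ is nonzero. After a translation, $0\in\Omega$ and $u_1(0)\ne0$.

\medskip\noindent\emph{Step 1: a sequence of quadratic identities.}
The complexifications
\[
\Phi_k(z,w)=u_k\Big(\frac{z+w}2,\frac{z-w}{2\mathrm i}\Big)
\]
are holomorphic in a bidisc around the origin. They satisfy $\partial_z\partial_w\Phi_k=\mu_k\Phi_k$, where $\mu_k=-\lambda_k/4$. For integers $a\ge0$, define
\[
g_{k,a}(w)=\mu_k^{-a}\,\partial_z^a\Phi_k(0,w),\qquad
Q_a=\sum_{k=1}^nc_k\mu_k^{-a}(\partial_z^a\Phi_k)^2 .
\]
The equation for $\Phi_k$ gives
\begin{equation}\label{ladder}
g_{k,a+1}'=g_{k,a}
\end{equation}
and
\[
\partial_wQ_{a+1}=2\sum_{k=1}^nc_k\mu_k^{-a}\,\partial_z^{a+1}\Phi_k\,\partial_z^a\Phi_k=\partial_zQ_a .
\]
By \eqref{relation}, $\partial_z^r\partial_w^rQ_0=0$. Hence $\partial_w^{a+r}Q_a=\partial_z^a\partial_w^rQ_0=0$ for $a\ge r$. Setting $z=0$, we obtain polynomials $p_a$ such that
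\begin{equation}\label{identities}
\sum_{k=1}^nc_k\mu_k^a\,g_{k,a}(w)^2=p_a(w),\qquad\deg p_a<a+r,\qquad a\ge r .
\end{equation}
If the germs $g_{k,0}$ extend holomorphically to a convex neighborhood of $0$, then so do all the $g_{k,a}$, and \eqref{ladder} and \eqref{identities} remain valid there.

For $N\ge r+n$, choose complex square roots and put
\[
H^N=\big((c_k\mu_k^N)^{1/2}g_{k,N}\big)_{1\le k\le n}.
\]
Then
\begin{equation}\label{qp}
q_j[H^N]=p_{N-j},\qquad0\le j<n .
\end{equation}
Let $\nu$ be given by Lemma~\ref{growth}. It is essential that $\nu$ does not depend on $N$.

\medskip\noindent\emph{Step 2: choice of a sector.}
Consider the formal series
\[
A_k(t)=\sum_{a\ge0}g_{k,a}(0)(\mu_kt)^a=\sum_{a\ge0}\partial_z^a\Phi_k(0,0)\,t^a ,
\]
and let $I$ be the set of indices $k$ for which $A_k$ is divergent. Since $u_k$ is real,
\[
g_{k,0}^{(a)}(0)=\partial_w^a\Phi_k(0,0)=\overline{\partial_z^a\Phi_k(0,0)} .
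\]
If $k\notin I$, these numbers grow at most exponentially in $a$. Thus $g_{k,a}$ is entire for every $k\notin I$ and every $a$.

Let $S$ be the finite set of Lemma~\ref{finite}. Choose $\xi\in\C$ with $|\xi|=1$, and $\kappa\in(0,1)$, so that none of the closed discs $\overline{D(s\xi,\kappa s)}$, $s>0$, meets $S$. Define the compact convex sets
\[
K_R=\{0\}\cup\bigcup_{0<s\le R}\overline{D(s\xi,\kappa s)}=RK_1,\qquad R>0 .
\]

\medskip\noindent\emph{Step 3: continuation to the sector.}
We claim that, for every $R>0$, the germs $g_{k,0}$ extend holomorphically to a convex open neighborhood of $K_R$. This is true for small $R$, and for all $R$ if $I$ is empty. Suppose that the supremum $R^*$ of the admissible $R$ is finite, and put $K=K_{R^*}$. All the $g_{k,a}$ are holomorphic in $\inte K$ and near $0$. Let $w_0\in\partial K\setminus\{0\}$. Then $w_0\notin S$, and $w_0$ lies on the boundary of a disc $D=D(s\xi,\kappa s)\subset\inte K$. We show that the functions extend across $w_0$.

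Take $N=r+n$. By \eqref{qp} and Lemma~\ref{growth},
\[
|g_{k,N}(w)|\le C\operatorname{dist}(w,\partial D)^{-\nu},\qquad w\in D .
\]
Integrating \eqref{ladder} along radii $\nu+1$ times shows that $g_{k,N+\nu+1}$ is bounded in $D$. Set $b=N+\nu+2$. For every $a\ge b$, the function $g_{k,a}$ is Lipschitz in $D$. We extend it by continuity to $\overline D$.

The formal series $T_k(t,w)=\sum_{a>b}g_{k,a}(w)(\mu_kt)^a$ satisfies, coefficient by coefficient,
\[
\partial_wT_k=\mu_kt\,T_k+(\mu_kt)^{b+1}g_{k,b}.
\]
Integrate this equation along the segment from $0$ to the center of $D$, and then along the radius to $w_0$. This gives
\[
T_k(t,w_0)=e^{\mu_kw_0t}\,T_k(t,0)+(\mu_kt)^{b+1}\int_0^{w_0}e^{\mu_k(w_0-w)t}g_{k,b}(w)\,dw .
\]
The last term is entire in $t$, and $T_k(t,0)-A_k(t)$ is a polynomial. Hence $T_k(t,w_0)-e^{\mu_kw_0t}A_k(t)$ is convergent. As $w_0\notin S$, the series $T_k(\cdot,w_0)$, $k\in I$, are linearly independent over $\C$. With $m=\#I$, we can therefore find integers $b<b_1<\dots<b_m$ such that
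\begin{equation}\label{det}
\det\big(c_k\mu_k^{b_i}g_{k,b_i}(w_0)\big)_{1\le i\le m,\ k\in I}\ne0 .
\end{equation}

Now take $a=b_i$ in \eqref{identities} and differentiate $d_i=b_i-b+1$ times. In $D$ we get
\[
2\sum_{k=1}^nc_k\mu_k^{b_i}g_{k,b_i}\,g_{k,b}'
=p_{b_i}^{(d_i)}-\sum_{k=1}^nc_k\mu_k^{b_i}\sum_{l=1}^{d_i-1}\binom{d_i}{l}g_{k,b_i-l}\,g_{k,b-1+l}.
\]
On the right, all the second indices lie between $b$ and $b_m$. We regard the terms with $k\notin I$ as given entire functions of $w$. By \eqref{det}, near $w_0$ these $m$ equations can be solved for the derivatives $g_{k,b}'$, $k\in I$. Together with \eqref{ladder}, they show that the vector $y=(g_{k,a})_{k\in I,\ b\le a\le b_m}$ solves a system
\[
y'=\Xi(w,y)
\]
at the points of $D$ close to $w_0$, where $\Xi$ is holomorphic near $(w_0,y(w_0))$.

We conclude by a classical argument of Painlev\'e (see \cite{Hil}). For $w_1\in D$ close to $w_0$, Cauchy's existence theorem gives a holomorphic solution through $(w_1,y(w_1))$ on a disc centered at $w_1$, whose radius does not depend on $w_1$. If $w_1$ is close enough to $w_0$, this disc contains $w_0$. The solution coincides with $y$ near $w_1$, and hence on the convex intersection of the disc with $\inte K$. So $g_{k,b}$, and with it $g_{k,0}=g_{k,b}^{(b)}$, extends from $\inte K$ to a disc centered at $w_0$.

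We thus have an extension to a disc around each point of $\partial K$. If two of these discs meet, their intersection meets the segment joining their centers, and therefore meets $\inte K$. The extensions are consequently compatible, and define the $g_{k,0}$ on a neighborhood of $K$. This neighborhood contains a convex neighborhood of $K_R$ for some $R>R^*$. The contradiction proves the claim.

\medskip\noindent\emph{Step 4: behavior at infinity.}
For $N\ge r+n$ and $s>0$, let
\[
M_N(s)=\sup_{D(s\xi,\kappa s/2)}|H^N| .
\]
Fix $\theta>1$ so close to $1$ that $D(s'\xi,\kappa s'/2)\subset D(s\xi,3\kappa s/4)$ whenever $s'=\theta^{\pm1}s$. Define $\tau$ by $\theta^\tau=4^\nu$. Neither $\theta$ nor $\tau$ depends on $N$. Put $\rho_N=(N+r+n)/2$. The degree bound in \eqref{identities} gives
\[
(\kappa s)^j\sup_{D(s\xi,\kappa s)}|p_{N-j}|^{1/2}\le C_Ns^{\rho_N},\qquad s\ge1,\quad0\le j<n .
\]
By \eqref{qp} and Lemma~\ref{growth}, it follows that
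\begin{equation}\label{doubling}
M_N(\theta s)\le\sup_{D(s\xi,3\kappa s/4)}|H^N|\le\theta^\tau\max\{M_N(s),\,C_Ns^{\rho_N}\},\qquad s\ge1 .
\end{equation}

From now on $s$ runs through $1,\theta,\theta^2,\dots$. Let $N$ be so large that $\rho_N\ge\tau$. By induction, \eqref{doubling} gives $M_N(s)\le\max\{M_N(1),C_N\}\,s^{\rho_N}$. The middle term of \eqref{doubling} is then $O(s^{\rho_N})$ as well. For $a\le N$ we have $g_{k,a}=g_{k,N}^{(N-a)}$, so Cauchy's inequalities yield
\begin{equation}\label{flat}
\sup_{D(s\xi,\kappa s/2)}|g_{k,a}|=O\big(s^{\rho_N-N+a}\big)=O\big(s^{a+(r+n-N)/2}\big).
\end{equation}
Here $N$ is arbitrarily large. Thus, for each fixed $a$, the left-hand side of \eqref{flat} decays faster than every power of $s$.

In particular $p_a(s\xi)\to0$, by \eqref{identities}. Since $p_a$ is a polynomial, $p_a\equiv0$ for every $a\ge r$. Now fix $N=r+n$. All the $q_j[H^N]$ vanish, so Lemma~\ref{growth} gives $M_N(s/\theta)\le\theta^\tau M_N(s)$. Iterating,
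\[
M_N(1)\le s^\tau M_N(s)\longrightarrow0\qquad\text{as }s\to\infty .
\]
Hence $H^N\equiv0$, and $g_{1,0}\equiv0$ by \eqref{ladder}. This contradicts $g_{1,0}(0)=u_1(0)\ne0$.
\end{proof}

\subsection{Consequences and sharpness of the main result}

Dirichlet eigenvalues of bounded domains are positive, so Theorem~\ref{main} has the following immediate consequence.

\begin{cor}\label{simple}
Let $\Omega\subset\R^2$ be a bounded domain with simple Laplacian-Dirichlet spectrum. Then the family $1,(\phi_1^\Omega)^2,(\phi_2^\Omega)^2,\dots$ is linearly independent on every measurable subset of $\Omega$ of positive measure.
\end{cor}

Since simplicity is generic among smooth domains \cite{Mic,Uhl}, we recover the planar case of \cite[Corollary~7]{PS}. Corollary~\ref{simple} also applies to families that are too rigid for the deformations used there. Hillairet and Judge proved that the Dirichlet spectrum is simple for almost every triangle \cite{HJ1}, and for all ellipses whose eccentricity lies outside a countable set \cite{HJ2}. On all these domains the squared eigenfunctions are therefore independent.

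We show next that the assumption on the eigenvalues cannot be dropped. Quadratic relations inside an eigenspace are a familiar effect of symmetry, as in the case of spherical harmonics \cite{dCW}, and the second example is of this kind.

\begin{prop}\label{counter}
The following domains have an orthonormal basis of Laplacian-Dirichlet eigenfunctions whose squares are linearly dependent:
\begin{enumerate}
\item[(i)] the square $(0,\pi)^2$;
\item[(ii)] for each $d\ge3$, a suitable ellipsoid of revolution in $\R^d$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) In the basis $e_{pq}=\frac2\pi\sin px\,\sin qy$, replace $e_{13}$ and $e_{31}$ by the eigenfunctions $e_\pm=(e_{13}\pm e_{31})/\sqrt2$. Since $\sin x\sin3x=\sin^22x-\sin^2x$,
\[
e_+^2-e_-^2=2e_{13}e_{31}=2\big(e_{11}^2-e_{12}^2-e_{21}^2+e_{22}^2\big).
\]

(ii) Write $x=(x',x_d)$ and let $\mathcal E_t=\{|x'|^2+x_d^2/t^2<1\}$. The functions $x_1f(|x'|,x_d)$ with $f$ even in $x_d$ form a reducing subspace for the operator, and so do those with $f$ odd in $x_d$. Let $\alpha_j(t)$ be the $j^{\rm th}$ eigenvalue in the even subspace and $\beta(t)$ the first eigenvalue in the odd one. They are continuous in $t$ by the min-max principle. Fix $j$ such that $\alpha_j(1)>\beta(1)$.

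The Poincar\'e inequality in $x_d$ for odd functions gives $\beta(t)\ge\pi^2/t^2$. Since $\mathcal E_t$ contains the cylinder $\{|x'|<1/2,\ |x_d|<3t/4\}$, we also have $\alpha_j(t)\le C_j+4\pi^2/(9t^2)$. Thus $\alpha_j(t)<\beta(t)$ for small $t$, and $\alpha_j(t)=\beta(t)$ for some $t\in(0,1)$.

For this $t$, let $x_1f$ and $x_1g$ be corresponding normalized eigenfunctions, with $f$ even and $g$ odd in $x_d$. As $d\geq3$, exchanging $x_1$ and $x_2$ preserves $\mathcal E_t$, $f$ and $g$. So
\[
e_1=x_1f,\qquad e_2=x_2g,\qquad e_3=x_2f,\qquad e_4=x_1g
\]
are normalized eigenfunctions with the same eigenvalue. They are orthogonal by parity, and $e_1e_2=e_3e_4$. The four orthonormal eigenfunctions $(e_1\pm e_2)/\sqrt2$ and $(e_3\pm e_4)/\sqrt2$ therefore have dependent squares, and they can be completed to an eigenbasis.
\end{proof}

\section{Generic properties without model domains}\label{gen}

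\subsection{Notations and abstract result}

In this section $d\ge2$ is arbitrary. As in \cite{PS}, for $m\in\N\cup\{\infty\}$ we let $\Sigma_m$ be the Baire space of bounded domains of $\R^d$ with $\mathcal C^m$ boundary, with the $\mathcal C^m$ topology. A property is generic if it holds on a residual set. We write $D_{0,1}$ for the class of images of the unit ball under bi-Lipschitz homeomorphisms of $\R^d$.

Let $F_n:\R^{n^2}\times\R^n\to\R$, $n\in\N$, be analytic functions. A domain $\Omega$ has property $\P_n$ if $\lambda_1^\Omega,\dots,\lambda_n^\Omega$ are simple and
\[
F_n\Big(\big(\phi_j^\Omega(x_l)\big)_{1\le l,j\le n},\ \big(\lambda_j^\Omega\big)_{1\le j\le n}\Big)\ne0
\]
for some points $x_1,\dots,x_n\in\Omega$ and some choice of the normalized eigenfunctions. The abstract theorem of Privat and Sigalotti \cite[Theorem~4]{PS} reads as follows.

\begin{prop}\label{PSthm}
Suppose that for each $n$ some domain in $D_{0,1}$ has property $\P_n$. Then, for each $m\in\N\cup\{\infty\}$, a generic element of $\Sigma_m$ has all the properties $\P_n$.
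\end{prop}

We construct the required domains from one-dimensional operators. For a real $V\in\mathcal C_c^\infty(0,\pi)$, let $\beta_1^V<\beta_2^V<\cdots$ be the Dirichlet eigenvalues of $-d^2/ds^2+V$ on $(0,\pi)$. Let $\psi_j^V$ be the normalized eigenfunctions with $(\psi_j^V)'(0)>0$. The next lemma is a gradient computation of the kind used in inverse Sturm-Liouville theory \cite{PT}.

\begin{lemma}\label{oneD}
Let $s_1,\dots,s_n\in(0,\pi)$ be distinct. The image of the map
\[
V\longmapsto\Big(\big(\psi_j^V(s_l)\big)_{1\le l,j\le n},\ \big(\beta_j^V\big)_{1\le j\le n}\Big)
\]
has nonempty interior in $\R^{n^2}\times\R^n$.
\end{lemma}

\begin{proof}
The map is smooth on each finite-dimensional space of potentials, so it suffices to show that its differential at $V=0$ is onto. Write $\psi_j(s)=\sqrt{2/\pi}\,\sin js$, and let $R_j(s,s')$ be the kernel of the reduced resolvent of $-d^2/ds^2$ at the eigenvalue $j^2$. The derivatives in the direction $V$ are
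\[
\dot\beta_j=\int_0^\pi V\psi_j^2,\qquad\dot\psi_j(s_l)=-\int_0^\pi R_j(s_l,\cdot)\,V\psi_j .
\]
Suppose that $\sum_{l,j}a_{lj}\dot\psi_j(s_l)+\sum_jb_j\dot\beta_j=0$ for all $V$, with real coefficients. Then $\sum_j\psi_jf_j=0$, where the continuous functions $f_j=b_j\psi_j-\sum_la_{lj}R_j(s_l,\cdot)$ satisfy
\begin{equation}\label{fj}
f_j''+j^2f_j=\sum_{l=1}^na_{lj}\big(\delta_{s_l}-\psi_j(s_l)\psi_j\big).
\end{equation}
On each component of $(0,\pi)\setminus\{s_1,\dots,s_n\}$ we thus have $f_j=\re(P_j(s)e^{\mathrm ijs})$ for a polynomial $P_j$. In the exponential polynomial $\sum_j\psi_jf_j$, the coefficient of $e^{2\mathrm ijs}$ is a nonzero multiple of $P_j$. Hence every $f_j$ vanishes. The Dirac masses in \eqref{fj} give $a_{lj}=0$, and then $b_j=0$.
\end{proof}

Thin domains are well known to produce one-dimensional Schr\"odinger operators (see, for instance, \cite{FS}). We prove the version that we need. Let $B$ be the unit ball of $\R^{d-1}$, with first Dirichlet eigenvalue $\sigma$ and normalized first eigenfunction $\chi>0$. For small $\varepsilon>0$, put $h_\varepsilon=(1+\varepsilon^2V/\sigma)^{-1/2}$ and
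\[
Z=(0,\pi)\times B,\qquad\Omega_\varepsilon=\{(s,\varepsilon h_\varepsilon(s)y)\mid(s,y)\in Z\}.
\]
The domain $\Omega_\varepsilon$ belongs to $D_{0,1}$, because it is obtained from the convex domain $Z$ by a diffeomorphism $\mathcal C^1$-close to the identity followed by a linear map. The formula
\[
(U_\varepsilon u)(s,y)=(\varepsilon h_\varepsilon(s))^{(d-1)/2}\,u(s,\varepsilon h_\varepsilon(s)y)
\]
defines a unitary map from $L^2(\Omega_\varepsilon)$ to $L^2(Z)$.

\begin{lemma}\label{thin}
Fix $V$ and $j$. As $\varepsilon\to0$, we have $\lambda_j^{\Omega_\varepsilon}-\sigma\varepsilon^{-2}\to\beta_j^V$, and $\lambda_j^{\Omega_\varepsilon}$ is eventually simple. For a suitable choice of signs, $U_\varepsilon\phi_j^{\Omega_\varepsilon}\to\psi_j^V(s)\chi(y)$ in $L^2(Z)$.
\end{lemma}

\begin{proof}
For $v\in H^1_0(Z)$, let $\mathcal T(v)=\int_Z(|\nabla_yv|^2-\sigma v^2)$. The contribution of each slice $\{s\}\times B$ to this integral is nonnegative. Under $U_\varepsilon$, the form $\int_{\Omega_\varepsilon}(|\nabla u|^2-\sigma\varepsilon^{-2}u^2)$ becomes
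\[
E_\varepsilon(v)=\int_Z\Big|\partial_sv-\frac{h_\varepsilon'}{h_\varepsilon}\Big(y\cdot\nabla_yv+\frac{d-1}2v\Big)\Big|^2+\int_Z\frac V\sigma|\nabla_yv|^2+\varepsilon^{-2}\mathcal T(v).
\]
Compare it with $E_\varepsilon^0(v)=\int_Z(|\partial_sv|^2+Vv^2)+\varepsilon^{-2}\mathcal T(v)$. Let $C_0=1+\sup|V|$. Since $h_\varepsilon'=O(\varepsilon^2)$,
\[
|E_\varepsilon(v)-E_\varepsilon^0(v)|\le C\varepsilon^2\|v\|_{H^1}^2+C\,\mathcal T(v)\le C'\varepsilon^2\big(E_\varepsilon^0(v)+C_0\|v\|_{L^2}^2\big).
\]
The resolvents at $-C_0$ of the two associated operators therefore differ by $O(\varepsilon^2)$ in norm. The variables separate in $E_\varepsilon^0$. For small $\varepsilon$, its first $j+1$ eigenvalues are $\beta_1^V<\dots<\beta_{j+1}^V$, with eigenfunctions $\psi_1^V\chi,\dots,\psi_{j+1}^V\chi$. The convergence of the first $j+1$ eigenvalues and of the $j^{\rm th}$ spectral projection follows.
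\end{proof}

\begin{theorem}\label{generic}
Let $d\ge2$ and $m\in\N\cup\{\infty\}$. A generic $\Omega\in\Sigma_m$ has all the properties $\P_n$ if and only if none of the analytic functions $F_n$ is identically zero.
\end{theorem}

\begin{proof}
The condition is clearly necessary. For the converse, by Proposition~\ref{PSthm}, we fix $n$ and show that some domain in $D_{0,1}$ has property $\P_n$. Suppose not. Then $F_n(Y,\lambda)=0$ for all data $Y=(\phi_j^\Omega(x_l))_{l,j}$, $\lambda=(\lambda_j^\Omega)_j$ coming from a domain $\Omega\in D_{0,1}$ whose first $n$ eigenvalues are simple.

Dilating $\Omega$ by $t^{-2}$ gives $F_n(t^dY,t^4\lambda)=0$ for all $t>0$. Expanding at $t=0$, we see that each weighted homogeneous part of the Taylor series of $F_n$ at the origin vanishes on all these data. At least one of these parts is a nonzero polynomial $P$. Write
\[
P\big(\varepsilon^{-(d-1)/2}Y,\ (\beta_j+\sigma\varepsilon^{-2})_j\big)=\sum_{i=0}^M\varepsilon^{-i/2}P_i(Y,\beta),
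\]
with polynomials $P_i$ independent of $\varepsilon$ and $P_M\ne0$.

Fix $V$ and points $(s_l,y_l)\in Z$. For small $\varepsilon$, the first $n$ eigenvalues of $\Omega_\varepsilon$ are simple, so the sum vanishes at
\[
Y_{lj}=h_\varepsilon(s_l)^{-(d-1)/2}\,(U_\varepsilon\phi_j^{\Omega_\varepsilon})(s_l,y_l),\qquad\beta_j=\lambda_j^{\Omega_\varepsilon}-\sigma\varepsilon^{-2}.
\]
Multiply by $\varepsilon^{M/2}$, and let $\varepsilon\to0$ along a sequence for which the first $n$ eigenfunctions in Lemma~\ref{thin} converge almost everywhere. We obtain
\[
P_M\Big(\big(\psi_j^V(s_l)\chi(y_l)\big)_{l,j},\ \big(\beta_j^V\big)_j\Big)=0
\]
for almost every choice of the points, and by continuity for every choice. Take $y_l=0$ and distinct $s_l$, and let $V$ vary. By Lemma~\ref{oneD}, $P_M$ vanishes on a nonempty open set, which is impossible.
\end{proof}

\subsection{Algebraic independence}

\begin{cor}\label{algebraic}
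Let $d\ge2$ and $m\in\N\cup\{\infty\}$. For a generic $\Omega\in\Sigma_m$, the functions $\phi_1^\Omega,\phi_2^\Omega,\dots$ are algebraically independent over $\R$, and the numbers $\lambda_1^\Omega,\lambda_2^\Omega,\dots$ are algebraically independent over $\Q$.
\end{cor}

\begin{proof}
Given $k\in\N$, let $X_1,\dots,X_n$ be all the monomials of degree at most $k$ in $k$ variables, so that $n\ge k$. The polynomial
\[
F_n(Y,\lambda)=\det\big(X_i(Y_{l1},\dots,Y_{lk})\big)_{1\le i,l\le n}
\]
is not zero, because distinct monomials are linearly independent. Apply Theorem~\ref{generic}, with $F_{n'}=1$ for $n'\ne n$. Generically the spectrum is simple and the functions $X_i(\phi_1^\Omega,\dots,\phi_k^\Omega)$ are linearly independent, a property that does not depend on the signs of the eigenfunctions. In the same way, take for $F_n$ any nonzero polynomial in $\lambda$ with rational coefficients. It remains to intersect countably many residual sets.
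\end{proof}

\section{Applications on a prescribed planar domain}\label{appl}

\subsection{Optimal location of a damping}

The criterion of H\'ebrard and Henrot \cite{HH} asks for a set $\omega$ of given area that maximizes
\[
J_N(\omega)=\min_{1\le k\le N}\int_\omega u_k^2,
\]
where $u_1,\dots,u_N$ are the modes to be damped. Existence and uniqueness follow once no convex combination of the $u_k^2$ is constant. For Dirichlet modes this can also be read off the boundary values. Theorem~\ref{main} gives it under any boundary condition, for instance for Neumann or Robin modes with distinct nonzero eigenvalues.

\begin{prop}
Let $\Omega\subset\R^2$ be a bounded domain, let $0<\ell<|\Omega|$, and let $u_1,\dots,u_N\in L^2(\Omega)$ satisfy the assumptions of Theorem~\ref{main}. Among the subsets of $\Omega$ of measure $\ell$, the functional $J_N$ has exactly one maximizer, up to null sets.
\end{prop}

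\begin{proof}
We use the standard relaxation. The set $\mathcal A$ of measurable functions $a:\Omega\to[0,1]$ with $\int_\Omega a=\ell$ is convex and weak-$*$ compact, and $J(a)=\min_k\int_\Omega au_k^2$ attains its maximum on it. By the minimax theorem, there is a convex combination $\rho$ of the $u_k^2$ such that $\max_{\mathcal A}J=\max_{a\in\mathcal A}\int_\Omega a\rho$. Since $J(a)\le\int_\Omega a\rho$, each maximizer of $J$ also maximizes $\int_\Omega a\rho$. By Theorem~\ref{main}, the level sets of $\rho$ have measure zero. The only maximizer of $\int_\Omega a\rho$ is therefore the characteristic function of the superlevel set of $\rho$ of measure $\ell$.
\end{proof}

\subsection{Tuning the spectrum of a Schr\"odinger operator}

Controllability criteria for the bilinear Schr\"odinger equation involve non-resonance conditions on the energy levels, so it is useful to move these levels independently (see \cite{PS}). In the plane, finitely many simple levels can always be so moved by a potential acting on an arbitrarily small region.

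\begin{prop}
Let $\Omega\subset\R^2$ be a bounded domain such that $\lambda_1^\Omega,\dots,\lambda_n^\Omega$ are simple, and let $\omega\subset\Omega$ have positive measure. Every $n$-tuple close enough to $(\lambda_1^\Omega,\dots,\lambda_n^\Omega)$ consists of the first $n$ Dirichlet eigenvalues of $-\Delta+V$, for some $V\in L^\infty(\Omega)$ vanishing outside $\omega$.
\end{prop}

\begin{proof}
Dirichlet eigenfunctions are bounded, so we may take $V_t=\mathbf 1_\omega\sum_{l=1}^nt_l(\phi_l^\Omega)^2$ with $t\in\R^n$. The first $n$ eigenvalues of $-\Delta+V_t$ are smooth functions of $t$ near $0$. Their Jacobian matrix at $t=0$ is the Gram matrix $\big(\int_\omega(\phi_k^\Omega)^2(\phi_l^\Omega)^2\big)_{k,l}$. It is invertible by Theorem~\ref{main}, and the inverse function theorem applies.
\end{proof}

\end{document}
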